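# A necessary and sufficient condition for robustness of nonlinear PI control to fast unmodelled dynamics and time-varying delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear PI controller for scalar sector-bounded plants with unknown control direction. We determine exactly which continuous gain functions make it globally robust to all sufficiently fast stable linear actuator and sensor dynamics, of any order, combined with small time-varying input delays. The Nussbaum property is neither necessary nor sufficient, and no gain of the customary form $\beta(z)\cos z$ qualifies. Necessity is proved with a nonuniform sample-and-hold. A weaker form of the condition is already forced by a first-order all-pass actuator when the plant coefficient may switch. Finally, for linear plants and gains $\beta(z)\cos z$ with $\beta\in C^1$ and $\log\beta(z)\sim c_0z^p$ ($c_0,p>0$), every linear actuator of relative degree two, however fast, produces solutions with finite escape time.

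## 1 Introduction

The standard tool for systems with unknown control direction is a Nussbaum function (NF) [1], [2], that is, a continuous gain $\kappa$ with

$$\limsup_{z\to\infty}\frac1z\int_0^z\kappa(s)\,ds=+\infty,\qquad \liminf_{z\to\infty}\frac1z\int_0^z\kappa(s)\,ds=-\infty. \tag{1}$$

Georgiou and Smith [3] showed that an arbitrarily fast first-order lag can destabilize a Nussbaum controller. Ortega, Astolfi and Barabanov [4] proposed the nonlinear PI controller as a more robust alternative. For the plant

$$\dot y=\alpha(t)y+bu,\qquad |\alpha(t)|\le\bar\alpha,\quad b\ne0, \tag{2}$$

with measured output $m$, it reads

$$u_{nom}=\kappa(z)m,\qquad z=\tfrac12m^2+\zeta,\qquad \zeta=\lambda\int_0^tm^2(s)\,ds,\qquad\lambda>0. \tag{3}$$

Here $\alpha$ is measurable, so (2) includes every sector-bounded nonlinearity.

Psillakis proved global regulation for this controller under a first-order sensor lag [5] and under a first-order actuator lag [6]. The latter result uses $\kappa(z)=\beta(z)\cos z$ with a rapidly growing $\beta$, such as $c_1[\exp(c_2z^2)-1]$, and its admissible lag does not depend on $b$. Both papers point to the Nussbaum property as the source of robustness. Their proofs, however, use the exact form of the lag, whereas the form of ignored dynamics is usually not known. This raises the question: *for which gains does (3) tolerate all sufficiently fast unmodelled dynamics?*

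Some neighbouring results are known. Many nonlinear control laws lose global stability under high-frequency unmodelled dynamics [7]. Adaptive controllers can have gap-metric margins that depend on the size of the disturbances [8]. Mårtensson's slow search through controller parameters [9] stabilizes every linear plant that admits a stabilizing regulator of a given order, and it has infinite-dimensional and nonlinear extensions [10], [11]. The idea that slow variation of the gain helps is therefore his. To my knowledge, no necessary and sufficient condition for robustness of (3) has been given.

This paper proves three results.

- Theorem 1 gives such a condition for all continuous gains, when the perturbations are fast linear filters and time-varying input delays. It also characterizes the gains whose margin is independent of $b$.
- Theorem 2 shows that a weaker form of the condition is necessary even if the only perturbation of (2) is a first-order all-pass actuator.
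- Theorem 3 shows that, for linear plants, gains such as the example from [6] cause finite escape with every linear actuator of relative degree two.

### 1.1 Nonlinear PI control: the perturbed loop

An *$(\epsilon,\Gamma)$-filter* is a map $w\mapsto\mu*w+d$, where $(\mu*w)(t)=\int_{[0,t]}w(t-s)\mu(ds)$, $\mu$ is a signed measure, $d$ is the free response, and

$$\mu([0,\infty))=1,\qquad\int e^{s/\epsilon}|\mu|(ds)\le\Gamma,\qquad\sup_{t\ge0}e^{t/\epsilon}|d(t)|<\infty. \tag{4}$$

A delay of length at most $\epsilon$ is an example. So is $H(\delta s)$, for any stable proper rational $H$ with $H(0)=1$, when $\delta/\epsilon$ is small enough. In that case $\Gamma$ depends only on $H$. There is no restriction on order, relative degree, zeros or initial state.

We connect (2) and (3) by

$$u=\mu_a*(u_{nom}\circ\theta)+d_a,\qquad m=\mu_s*y+d_s,\qquad t-\epsilon\le\theta(t)\le t. \tag{5}$$

Both filters satisfy (4), $\theta$ is measurable, and $u_{nom}$ has a bounded history on $[-\epsilon,0)$. A sample-and-hold is the case $\theta(t)=t_j$ on $[t_j,t_{j+1})$. For a solution on $[0,t_f)$ we require $y$ to be locally absolutely continuous and $m$ to be continuous.

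**Definition 1.** The loop is *regulated* if $y,m,z,u,u_{nom}$ are bounded along every solution, and $y,m,u,u_{nom}\to0$ when $t_f=\infty$. The gain $\kappa$ is *robust* if for all $\bar\alpha$, $\Gamma$ and $b\ne0$ there is $\epsilon_0>0$ such that every loop (2)–(5) with $\epsilon\le\epsilon_0$ is regulated. It is *uniformly robust* if $\epsilon_0$ can be chosen independently of $b$.

## 2 Nonlinear PI control: general unmodelled dynamics case

For $c\neq0$, $L\ge2$ and $a>0$, consider the conditions

$$\kappa(z)/c\ge1\quad\text{for }(1-1/L)a\le z\le a, \tag{B1}$$

$$\sqrt z\,|\kappa(z)|\le L|c|\sqrt a\quad\text{for }0\le z\le a. \tag{B2}$$

Both become weaker as $L$ increases. Let $L_\kappa(c)\in[2,\infty]$ be the infimum of those $L$ for which (B1) and (B2) hold together for arbitrarily large $a$.

**Theorem 1.** *Let $\kappa:[0,\infty)\to\mathbb R$ be continuous. Then $\kappa$ is robust if and only if $L_\kappa(c)<\infty$ for every $c\ne0$. It is uniformly robust if and only if $\sup_{c\ne0}L_\kappa(c)<\infty$. More precisely:*

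**(i)** *If $L_\kappa(c)<L$ for $c=-(\bar\alpha+2\lambda)/b$, then the loop is regulated for all $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $\bar\alpha,\lambda,\Gamma,L$.*

**(ii)** *If $\lambda\epsilon\le1/16$ and $L_\kappa(c)>64/(\lambda\epsilon)$, then the plant $\dot y=3\lambda y-(\lambda/c)u$, with no filters, has a solution with unbounded output for some sample-and-hold with $0<t_{j+1}-t_j\le\epsilon$.*

**Remark 1.** In the nominal loop $\dot z=(\alpha+\lambda+b\kappa(z))y^2$, so one point where $b\kappa$ is sufficiently negative stops $z$. Condition (B1) asks instead for a barrier whose width is proportional to its position. Condition (B2) limits the control that can be applied before the barrier is crossed. In (ii), the sampling times may accumulate, but only at a finite escape time.

*Proof.* The two equivalences follow from (i) and (ii).

**Part (i).** Put $\gamma=\bar\alpha+2\lambda=|bc|$, $v=bu_{nom}$ and $w=v\circ\theta$, and assume $\lambda\epsilon\le1/2$. The letter $C$ denotes constants depending only on $\bar\alpha,\lambda,\Gamma,L$. The letter $D$ denotes constants that may also depend on the loop and its initial data, but not on the level $a$ chosen below.

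The tails $T_a(t)=\mu_a((t,\infty))$ and $T_s(t)=\mu_s((t,\infty))$ are bounded in modulus by $\Gamma e^{-t/\epsilon}$. With $\xi:=y+T_a*w$, Fubini's theorem gives

$$\dot\xi=\alpha y+w+bd_a,\qquad m=y-T_s*\dot y-y(0)T_s+d_s. \tag{6}$$

Take $a>2z(0)$ satisfying (B1) and (B2), and suppose that $z$ reaches $a$. Let $t_2$ be the first such time, and let $t_1$ be the last earlier time with $z=(1-1/L)a$. Put $R=\sqrt{2a}$. On $[0,t_2]$ we have $|m|\le R$, and $|v|\le L\gamma R$ by (B2). On $[t_1,t_2]$ we have $-\sqrt2L\gamma\le b\kappa(z)\le-\gamma$.

Define

$$\omega(t)=e^{\lambda\max\{t-t_1,0\}},\qquad\|g\|=\operatorname*{ess\,sup}_{[0,t_2]}\omega|g|,\qquad N=R+\|y\|+\|m\|.$$

Since $\omega(t)\le e^{\lambda s}\omega(t-s)$ for $0\le s\le t$, both filters satisfy

$$\|\mu*g\|\le\Gamma\|g\|,\qquad\|T*g\|\le2\Gamma\epsilon\|g\|,\qquad\|d\|\le D. \tag{7}$$

We have $\|v\|\le CN$, so $\|w\|$, $\|\dot y\|$ and $\|\dot\xi\|$ are at most $CN+D$. Write $\Delta$ for any quantity of the form $C\epsilon N+D$. Then (6) and (7) give $\|\xi-y\|+\|m-y\|\le\Delta$. Together with the bound on $\dot\xi$, this yields

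$$\omega(t)|\xi(t)-m(s)|\le\Delta\qquad\text{for }0\le s\le t\le\min\{s+\epsilon,t_2\}. \tag{8}$$

Taking $s=t_1$ shows that $\omega|\xi|\le|m(t_1)|+\Delta$ for $t_1\le t\le\min\{t_1+\epsilon,t_2\}$. For $t_1+\epsilon\le t\le t_2$ we have $\theta(t)\in[t_1,t_2]$. With $k(t)=b\kappa(z(\theta(t)))$,

$$\dot\xi=(\alpha+k)\xi+\big[\alpha(y-\xi)+k(m\circ\theta-\xi)+bd_a\big].$$

Here $\alpha+k\le-2\lambda$, and by (8) the bracket is at most $\Delta/\omega$ in modulus. Variation of constants extends the bound on $\omega|\xi|$ to all of $[t_1,t_2]$. Hence

$$\omega(t)|m(t)|\le|m(t_1)|+\Delta\qquad\text{on }[t_1,t_2]. \tag{9}$$

It follows that $N\le3R+C\epsilon N+D$, so $N\le6R+D$ for small $\epsilon$. Thus (9) gives $|m(t)|\le\rho e^{-\lambda(t-t_1)}$ with $\rho=|m(t_1)|+C\epsilon R+D$. Substitution in (3) gives $z(t_2)\le\zeta(t_1)+\rho^2/2$, and therefore

$$a/L=z(t_2)-z(t_1)\le C\epsilon a+D(1+\sqrt a).$$

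Choose $\epsilon_0$ so that also $C\epsilon_0\le1/(2L)$. The inequality then fails for large $a$. Hence $z$ is bounded.

Consequently $m\in\mathcal L_2\cap\mathcal L_\infty$, and $u_{nom}$ and $u$ are bounded. Require also $\Gamma\bar\alpha\epsilon_0\le1/2$. Then (2) and (6) give $\sup_{[0,t]}|y|\le\frac12\sup_{[0,t]}|y|+\text{const}$, so $y$ and $\dot y$ are bounded.

Let $t_f=\infty$, and extend $y$ by $y(0)$ to negative times. The function $\int y(t-s)\mu_s(ds)$ is Lipschitz and differs from $m$ by an exponentially decaying term. Barbalat's lemma gives $m\to0$, and so $u_{nom},u\to0$. Finally, (6) gives $\limsup|y|\le\frac12\limsup|y|$, so $y\to0$.

**Part (ii).** Rescale time so that $\lambda=1$. Put

$$k=-\kappa/c,\qquad L=64/\epsilon,\qquad P(z)=\max_{0\le s\le z}sk(s)^2.$$

Since $L_\kappa(c)>L$, there is $a_0>0$ such that, for $a\ge a_0$,

$$P(a)\le L^2a\ \Longrightarrow\ k(z)>-1\text{ for some }z\in[(1-1/L)a,a]. \tag{10}$$

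For every $a\ge a_0$ we can therefore select $z\le a$ with one of two properties:

- (S1) $z\ge a/2$, $k(z)>-1$ and $P(z)<L^2z$;
- (S2) $zk(z)^2=P(z)\ge L^2a/2$, and hence $|k(z)|\ge L/2$.

Indeed, use (10) if $P(a)<L^2a/2$. Otherwise take a maximizer in the definition of $P(a)$.

Let $y_j,z_j,\zeta_j$ be the values at the sampling time $t_j$, and let $k_j=k(z_j)$. Until the next sample,

$$y(t_j+h)=y_j\varphi(h),\qquad\varphi(h)=1+(3+k_j)(e^{3h}-1)/3.$$

We choose the sampling times so that $z_j$ increases and every sample has one of two types:

- Type I: $k_j>-1$, $P(z_j)<L^2z_j$ and $\zeta_j/z_j\le3/8$;
- Type II: $z_jk_j^2=P(z_j)$, $|k_j|\ge L/2$ and $\zeta_j/z_j+24/|k_j|\le1/2$.

Both types imply $y_j^2\ge z_j$. When $|k_j|\ge L/2$, the last condition of type II follows from $\zeta_j/z_j\le3/8$. The point selected in (S1) or (S2) tends to infinity with $a$. We can thus choose $y(0)$ so that the sample at $t_0=0$ has one of the two types and $z_0\ge a_0$.

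*From type I.* During the hold $\dot y/y\ge2$, so $\dot z\ge3y^2=3\dot\zeta$. Hence $\zeta\le3z/8$ persists and $\dot z\ge3z$. A hold of length $\epsilon$ would take $z$ to a value $a\ge(1+3\epsilon)z_j$.

If $P(z)=L^2z$ somewhere in $(z_j,a]$, sample at the first such point. There the maximum defining $P(z)$ is attained at $z$ itself, so $|k(z)|=L$ and the sample has type II. Otherwise (10) supplies a sample of type I with $z_{j+1}\ge(1-1/L)a\ge(1+\epsilon)z_j$.

*From type II.* Now $|\varphi(h)|\ge|k_j|h/2-1$, and in particular $|\varphi(\epsilon)|\ge|k_j|\epsilon/4$. Within time $\epsilon$, a hold would take $z$ to

$$a:=\epsilon^2P(z_j)/32\ge32z_j.$$

Select $z_{j+1}$ for this $a$. In case (S1) we have $z_{j+1}\ge16z_j$. In case (S2) we have $P(z_{j+1})\ge64P(z_j)$, so again $z_{j+1}>z_j$. Sample at the first time $t_j+h$ at which $z=z_{j+1}$. Then $h\le\epsilon$ and $\zeta_{j+1}\le\zeta_j+2hz_{j+1}$.

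If $z_{j+1}\ge2z_j$, then $\zeta_{j+1}/z_{j+1}\le1/4+2\epsilon\le3/8$, so the new sample has type I or II. If $z_{j+1}<2z_j$, we are in case (S2), and $|k_{j+1}|\ge2|k_j|$. Moreover $|\varphi(h)|\le2$, so $h\le6/|k_j|$. Hence

$$\frac{\zeta_{j+1}}{z_{j+1}}+\frac{24}{|k_{j+1}|}\le\frac{\zeta_j}{z_j}+\frac{12}{|k_j|}+\frac{12}{|k_j|}\le\frac12,$$

and the new sample has type II.

Of any two consecutive steps, at least one multiplies $z_j$ by $1+\epsilon$ or more, or multiplies $P(z_j)$ by $64$ or more. Since $P$ is bounded on bounded sets, $z_j\to\infty$. Thus $|y_j|\to\infty$. ∎

**Corollary 1.** *Let $\kappa\in C^1$ be unbounded above and below, and let $S=\limsup_{z\to\infty}z|\kappa'(z)|$. If $S<\infty$, then $\kappa$ is robust. If $S=0$, then it is uniformly robust.*

*Proof.* Fix $S'>S$ and put $L=2+2S'/|c|$. There are arbitrarily large $a$ with $\kappa(a)=2c$. For some fixed $z_0$ we have $|\kappa(z)-2c|\le S'\log(a/z)$ on $[z_0,a]$. The inequality $-\log(1-1/L)\le2/L$ gives (B1). The inequality $\sqrt x\log(1/x)\le1$ gives (B2) for large $a$. Hence $L_\kappa(c)\le2+2S/|c|$. ∎

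For linear systems, gains with $S=0$ succeed whenever a tuned proportional controller does. This is the counterpart for (3) of Mårtensson's theorem [9].

**Corollary 2.** *Let $\kappa$ be as in Corollary 1 with $S=0$. Apply (3) to a single-input single-output system $\dot x=Ax+Bu_{nom}$, $m=Cx$, such that $A+k_0BC$ is Hurwitz for some $k_0\in\mathbb R$. Then $z$ is bounded and $x\to0$.*

*Proof.* Let $a\to\infty$ through points with $\kappa(a)=k_0$. The preceding estimate shows that $\max_{z\le a}\sqrt{z/a}\,|\kappa(z)-k_0|\to0$. Write

$$\dot x=(A+k_0BC)x+B(\kappa(z)-k_0)m.$$

Until $z$ reaches $a$, the last term is $o(\sqrt a)$, and hence so is $x$. Suppose $z$ reaches $a$, and let $[t_1,t_2]$ be its final passage from $a/2$ to the first such time. There $\kappa(z)-k_0=o(1)$, so a quadratic Lyapunov function gives

$$\frac a2\le\tfrac12m(t_2)^2+\lambda\int_{t_1}^{t_2}m^2\,dt\le\text{const}\cdot|x(t_1)|^2=o(a).$$

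This is impossible for large $a$. Thus $z$ is bounded, $(\kappa(z)-k_0)m\in\mathcal L_2$, and $x\to0$. ∎

## 3 Nonlinear PI control: time-invariant actuator case

In this section $m=y$ and $\theta(t)=t$. We write $z^*(t)=\max_{[0,t]}z$.

### 3.1 First-order all-pass actuator

Consider the actuator $(1-\epsilon s)/(1+\epsilon s)$, which is a $(2\epsilon,5)$-filter:

$$u=2w-u_{nom},\qquad\epsilon\dot w=u_{nom}-w. \tag{11}$$

**Theorem 2.** *Let $\kappa$ be continuous, $c\ne0$, $\lambda\epsilon\le1/200$ and $L=100/(\lambda\epsilon)$. Suppose that the condition*

$$1\le\kappa(z)/c\le L\quad\text{for all }z\in[(1-1/L)a,a] \tag{12}$$

*fails for every $a\ge a_0$, where $a_0>0$. Then the loop (2), (3), (11) with $b=-\lambda/c$ has an unbounded solution for some piecewise constant $\alpha(t)\in\{0,36\lambda\}$.*

**Remark 2.** Up to the value of $L$, condition (12) consists of (B1) and the restriction of (B2) to the barrier.

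*Proof.* Rescale time so that $\lambda=1$. Put $k=-\kappa/c$, $\xi=y+\epsilon bw$ and, for $y\ne0$, $\rho=(\xi/y-1)/\epsilon$. Then

$$\dot\xi=\alpha y+(\xi-y)/\epsilon,\qquad\dot z=y^2(\alpha+1+2\rho-k(z)). \tag{13}$$

Every interval $[(1-1/L)a,a]$ with $a\ge a_0$ contains a point where $k>-1$ or $k<-L$.

Suppose that $\xi^2=16z^*$ and $z^*\ge a_0$ at a time $t_0$. This can be arranged at $t_0=0$. We describe two phases which either produce an unbounded solution or restore this equality with $z^*$ multiplied by at least $8$. Repetition then proves the theorem.

*First phase.* Use $\alpha=36$ until the first time $t_1$ at which $|\xi|=(1-20\epsilon)|y|$. Up to that time $\dot\xi/\xi\ge16$ and $\dot\zeta\le2\xi^2$, so $\zeta\le\xi^2/16$ persists. If $t_1$ does not exist, the solution is unbounded. Otherwise, with $z_1=z(t_1)$,

$$z_1=z^*(t_1)\ge8z^*(t_0),\qquad\zeta(t_1)\le z_1/8.$$

Each level in $[(1-1/L)z_1,z_1]$ is first reached at some $t\in(t_0,t_1]$. At that time $y(t)^2\ge y(t_1)^2-2z_1/L$, so $|y(t)|\ge(1-\epsilon)|y(t_1)|$. Also $|\xi(t)|\le|\xi(t_1)|$, and hence $\rho\le-19$. Since $\dot z\ge0$ at a first passage, (13) shows that $k\le-1$ on this interval of levels.

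*Second phase.* Use $\alpha=0$ for as long as $\xi^2<16z^*$. By symmetry assume $y(t_1)>0$, and put $\bar y=\sqrt{2(z^*-\zeta)}$. We claim that, throughout this phase,

$$z>(1-2/L)z^*,\qquad\xi<(1-10\epsilon)\bar y,\qquad\zeta<z^*/4. \tag{14}$$

These inequalities hold at $t_1$. Suppose their nonstrict versions hold on $[t_1,t]$. On that interval $y\ge(1-\epsilon)\bar y$, $y^2\ge z^*$ and $-5/\epsilon\le\rho\le-9$. By (13), $\dot z<0$ where $k>-1$, and $\dot z>0$ where $k<-L$.

It follows that $k\le-1$ on $[(1-1/L)z_1,z^*(t)]$. Thus $[(1-1/L)z^*(t),z^*(t)]$ contains a point where $k<-L$. After attaining its maximum, $z$ cannot cross this point downwards. The first inequality in (14) is therefore strict at $t$.

Next, $\dot{\bar y}\ge-\bar y$ almost everywhere. While $q:=\xi/\bar y$ is nonnegative, it satisfies $\dot q\le(q-1+2\epsilon)/\epsilon$, and $q(t_1)\le1-20\epsilon$. Hence $q$ decreases and remains nonnegative for a time at most $\epsilon\log(1/\epsilon)$. Afterwards $\xi$ stays negative and $\frac{d}{dt}|\xi|=(|\xi|+y)/\epsilon$. This proves the second inequality.

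It also shows that the integral of $y$ over the part of $[t_1,t]$ where $\xi<0$ is at most $\epsilon|\xi(t)|\le4\epsilon\sqrt{z^*}$. Therefore

$$\zeta(t)\le\big[1/8+2\epsilon\log(1/\epsilon)+6\epsilon\big]z^*(t)<z^*(t)/4,$$

which completes the proof of (14). If the phase does not end, the solution escapes in finite time or $|\xi|$ grows exponentially. If it ends, then $\xi^2=16z^*$. ∎

**Remark 3.** For $\kappa(z)=\beta(z)\cos z$ with $\beta$ continuous and $\beta\to\infty$, no switching is needed. Take the integrator $\alpha=0$, any $b\ne0$, $\lambda=1$ and $\epsilon\le1/8$. Start with $y(0)=0$ and $\xi(0)>0$ large. While $z<\xi^2/8$, we have $\dot\xi\ge\xi/(2\epsilon)$ and $\zeta\le\epsilon\xi^2/4$. Suppose $z=\xi^2/8$ first occurs at $t_1$. Some level in $[z(t_1)/2,z(t_1)]$ has $b\kappa>1+8/\epsilon$. At its first passage $|y|\ge\xi/4$, so (13) with $k=b\kappa$ gives $\dot z<0$, a contradiction. Hence $\xi$ is unbounded.

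### 3.2 Actuators of relative degree two

**Theorem 3.** *Let $\kappa(z)=\beta(z)\cos z$, where $\beta\in C^1$ and $\log\beta(z)\sim c_0z^p$ as $z\to\infty$ for some $c_0,p>0$. Let $\alpha$ be constant, and let the actuator be any finite-dimensional linear time-invariant system of relative degree two. Then the initial states of the plant and actuator for which the solution escapes to infinity by time $1$ form a set of infinite Lebesgue measure.*

**Remark 4.** The proof uses an energy function of the kind introduced in [5], [6], which now increases. A solution can avoid escape only by lingering in a very thin set. Liouville's formula shows that few solutions do so, as in the capture theorems of celestial mechanics.

*Proof.* In the Byrnes–Isidori coordinates $x=(y,\dot y,\ddot y,\eta)$ (see [2]), the loop is

$$y^{(3)}=r^Tx+b_0\kappa(z)y,\qquad\dot\eta=Q\eta+q_0y,\qquad\dot\zeta=\lambda y^2, \tag{15}$$

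with $b_0\ne0$. This vector field has constant divergence. Put $K(z)=b_0\int_0^z\kappa(s)\,ds$. Since $\dot z=y(\dot y+\lambda y)$,

$$\frac d{dt}\big[\ddot y(\dot y+\lambda y)-K(z)\big]=\ddot y^2+\lambda\dot y\ddot y+r^Tx\,(\dot y+\lambda y).$$

Choose $C_1$ large and then $C_2$ large. Young's inequality gives

$$E:=\ddot y(\dot y+\lambda y)-K(z)+C_1y\dot y+C_2\int_0^t(y^2+|\eta|^2)\,ds,\qquad\dot E\ge|x|^2/4. \tag{16}$$

We use the following fact twice.

(F) *For every unit interval $I$ sufficiently far to the right and every $E_0\in\mathbb R$, we have $|K+E_0|\ge c_1\min_I\beta$ on a subset of $I$ of measure at least $1/8$. The constant $c_1>0$ is independent of $I$ and $E_0$.*

Indeed, $I$ contains an interval of length $1/4$ on which $|\cos z|\ge\sin(1/4)$. There $K$ is monotone with $|K'|\ge|b_0|\sin(1/4)\min_I\beta$.

Fix a large integer $j_0$, and let $U$ be the set of initial states with

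$$y,\dot y\in(1,2),\qquad\ddot y\in(2e^{j_0},3e^{j_0}),\qquad|\eta|<1.$$

Then $E(0)\ge e^{j_0}$. Consider a solution from $U$ that exists on $[0,1]$. All constants below are independent of this solution and of $j_0$.

*Step 1: an interval of slow growth.* Suppose $E(t)\le e^{i+1}$ with $i\ge j_0$ and $t\le1$. By (16), $\int_0^t|x|^2\le4e^{i+1}$. Hence $y^2+\dot y^2\le Ce^i$ on $[0,t]$, and $\int_0^t|K(z)|\,ds\le Ce^i$. Therefore

$$\int_{z(0)}^{z^*(t)}|K(z)|\,dz\le\int_0^t|K(z)||\dot z|\,ds\le C\sqrt{z^*(t)}\,e^{3i/2}.$$

By (F) and the growth of $\beta$,

$$z^*(t)\le Ci^{1/p},\qquad\max_{[0,z^*(t)]}|\beta|\le e^{(3/2+o(1))i}. \tag{17}$$

Put $\tau_i=i^{-2-1/p}$. Since $\sum_{i\ge j_0}\tau_i<1$, there is a least $j\ge j_0$ such that, during $[0,1]$, $E$ spends a time longer than $\tau_j$ in $[e^j,e^{j+1})$. Call $j$ the index of the solution. Let $J$ be the initial part, of length $\tau_j$, of this time interval.

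Put $M=e^j$. We write $A\lesssim B$ if $A\le M^{o(1)}B$, uniformly as $j\to\infty$. Up to the end of $J$, (15) and (17) give

$$\zeta\le C\sum_{i\ge j_0}i^{1/p}\tau_i\le1,\qquad z+|\eta|^2\le Cj^{1/p},\qquad|\beta(z)|\lesssim M^{3/2}. \tag{18}$$

*Step 2: localization of $z$.* Let $\delta=1/64$, and divide $J$ into $\lceil M^\delta\rceil$ equal intervals. Their length is $\ell=M^{-\delta+o(1)}$. On one of them, say $J'$, the increment of $E$ is at most $eM^{1-\delta}$. On $J'$ we apply the Gagliardo–Nirenberg inequality [12]

$$\|\dot y\|_4^4\le C\big(\|y\|_\infty^2\|\ddot y\|_2^2+\ell^{-3}\|y\|_\infty^4\big).$$

Together with (16) and (18), it gives

$$\int_{J'}(|x|^2+\dot y^4)\,dt\lesssim M^{1-\delta}. \tag{19}$$

Let $E_0\ge M$ be the value of $E$ at the start of $J'$, and put $G=(1+|\ddot y|)(1+|\dot y|)$. On $J'$,

$$|K(z)+E_0|\lesssim M^{1-\delta}+G. \tag{20}$$

By (19) and Hölder's inequality, the mean of $G$ over $J'$ is $\lesssim M^{3/4}$. Thus $z$ takes a value $z'$ on $J'$ with $|K(z')|\ge M/2$. By the growth of $\beta$, the number $z'$ is large and $\beta\gtrsim M$ on $[z'-1,z'+1]$.

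Suppose $z$ leaves $[z'-1,z'+1]$ during $J'$. By (F) and (20), it then sweeps a set of measure at least $1/8$ at times when $G\gtrsim M$. This gives

$$M\lesssim\int_{J'}G|\dot z|\,dt\lesssim\int_{J'}(1+|\ddot y|)(1+|\dot y|)^2dt\lesssim M^{1-\delta},$$

which is impossible for large $j_0$. Hence $|z-z_0|\le1+\pi/2<\pi$ on $J'$, where $z_0$ is a zero of the cosine nearest to $z'$.

*Step 3: the thin set.* Since $\zeta\le1$ and $z$ is large, $|y|\ge1$ on $J'$. Suppose $y>0$, the other case being symmetric. Put $y_*=\sqrt{2(z_0-\zeta)}$ and $w=y-y_*$. Then $z-z_0=w(y+y_*)/2$, so

$$b_0\kappa(z)y=q(t)w,\qquad M\lesssim|q|\lesssim M^{3/2},$$

and $q$ has constant sign on $J'$. From $\dot y_*=-\lambda y^2/y_*$ we obtain

$$|\dot y_*|\lesssim1,\qquad|\ddot y_*|\lesssim1+|\dot y|,\qquad|y_*^{(3)}|\lesssim1+\dot y^2+|\ddot y|.$$

Let $\chi$ be a smooth cutoff supported in $J'$, equal to $1$ on its middle half, with $|\chi^{(i)}|\le C\ell^{-i}$ for $i\le3$. By (15) and (19), the function $g=\chi w$ satisfies

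$$g^{(3)}=qg+h,\qquad\|h\|_2\lesssim M^{1/2+\delta}.$$

Since $\int gg^{(3)}=0$, we have $\int|q|g^2\le\|h\|_2\|g\|_2$. This gives successively

$$\|g\|_2\lesssim M^{-1/2+\delta},\qquad\int|q|g^2\lesssim M^{2\delta},\qquad\|g^{(3)}\|_2\lesssim M^{3/4+\delta}.$$

Plancherel's theorem and Hölder's inequality give $\|g^{(i)}\|_2\le\|g\|_2^{1-i/3}\|g^{(3)}\|_2^{i/3}$. Hence $\|\dot g\|_2\lesssim M^{-1/12+\delta}$ and $\|\ddot g\|_2\lesssim M^{1/3+\delta}$. By Chebyshev's inequality, on a set of times of measure at least $M^{-2\delta}$,

$$|w|\le M^{-1/2+2\delta},\qquad|\dot w|\le M^{-1/12+2\delta},\qquad|\ddot w|\le M^{1/3+2\delta}. \tag{21}$$

Through (15), the quantities $w,\dot w,\ddot w$ are functions of the state. Let $\Sigma_j$ be the set of states $(x,\zeta)$ with $0\le\zeta\le1$ and $|\eta|^2\le Cj^{1/p}$ such that $(x,\zeta)$ or $(-x,\zeta)$ satisfies (21) for some zero $z_0\in[2,Cj^{1/p}]$ of the cosine. For fixed $\zeta$ and $z_0$, the map $(y,\dot y,\ddot y)\mapsto(w,\dot w,\ddot w)$ is triangular with unit diagonal. Therefore

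$$\operatorname{vol}\Sigma_j\lesssim M^{-1/4+6\delta}.$$

*Step 4: counting initial states.* Consider the map $(t,x(0))\mapsto(x(t),\zeta(t))$ for $x(0)\in U$ and $0<t<1$, wherever it is defined. It is injective, because solutions are unique backwards in time and $\zeta$ vanishes only at $t=0$. By Liouville's formula, its Jacobian has modulus $\lambda y(0)^2e^{\sigma t}$, where $\sigma$ is the divergence of (15). This is bounded away from zero.

The integral over $U$ of the time spent in $\Sigma_j$ before $t=1$ is therefore at most $C\operatorname{vol}\Sigma_j$. A solution of index $j$ spends a time at least $M^{-2\delta}$ there. Hence the initial states of index $j$ have measure $\lesssim M^{-1/4+8\delta}=e^{-j/8}$.

The sum over $j\ge j_0$ tends to zero as $j_0\to\infty$, while $\operatorname{vol}U\to\infty$. All remaining solutions from $U$ escape by time $1$. ∎

## 4 Examples

### 4.1 A sharp threshold

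For $p,q>0$ and $\Lambda=\log(e+z)$, let $\kappa_{p,q}(z)=\Lambda^p\cos(\Lambda^q)$. Then

$$(e+z)\kappa_{p,q}'=p\Lambda^{p-1}\cos(\Lambda^q)-q\Lambda^{p+q-1}\sin(\Lambda^q).$$

By Corollary 1, this gain is robust if $p+q\le1$ and uniformly robust if $p+q<1$.

If $p+q>1$, then $|\kappa|+z|\kappa'|\to\infty$. By the mean value theorem, (12) would give a point of the barrier with $|\kappa|+z|\kappa'|\le(L+L^2)|c|$. Thus (12) fails for large $a$, and Theorem 2 applies. Hence $\kappa_{p,q}$ is robust exactly when $p+q\le1$. The threshold is the same if the only perturbation of (2) is the actuator (11).

### 4.2 The role of the Nussbaum property

Every continuous gain $\beta(z)\cos z$ violates (B1) for large $a$, because the interval contains a zero of the cosine. In particular, the NF $z^2\cos z$ is not robust.

Conversely, let $(c_n)$ be a sequence of nonzero integers in which each nonzero integer occurs infinitely often. Put $a_1=1$, $a_{n+1}=4c_n^2a_n$ and $h_n=a_n/(4|c_n|)$. Let $\kappa=c_n$ on $[a_n-h_n,a_n]$, let it go linearly to zero over a length $h_n$ on either side, and let it vanish elsewhere.

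Whenever $c_n/c\ge1$, conditions (B1) and (B2) hold at $a_n$ with $L=\max\{4|c_n|,c_n/c\}$. Thus $\kappa$ is robust. However, $\int_0^z|\kappa|\le2z$, so $\kappa$ is not a NF.

### 4.3 Linear system with a second-order actuator

Take the plant $\dot y=0.8y+0.05u$ from [6], with the actuator $1/(1+0.1s)^2$. For the gain $[\exp(z^2/10)-1]\cos z$, also taken from [6], Theorem 3 gives solutions with finite escape time.

The constant gain $k_0=-36$ gives the Hurwitz polynomial $0.01s^3+0.192s^2+0.84s+1$. By Corollary 2, the gain $\kappa_{1/3,1/3}$ regulates this system from every initial state. It also does so if $0.05$ is replaced by any $b\ne0$.

## 5 Conclusions

For scalar sector-bounded plants, conditions (B1) and (B2) decide whether the nonlinear PI controller is globally robust to fast linear filters combined with time-varying input delays. The gains $\beta(z)\cos z$ fail this test. Gains of class $C^1$ that are unbounded in both directions and have $z\kappa'(z)$ bounded pass it, with no change in the structure of the controller. An exact criterion for arbitrary continuous gains under time-invariant perturbations alone is not obtained here, and persistent measurement noise is not treated.
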